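# Minimax-Optimal Relevance-Filtered Offline Reinforcement Learning without Signal-Strength Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns offline reinforcement learning with $d$ linear features, of which an unknown $k$ govern the rewards and their own dynamics while the rest evolve arbitrarily. With $n$ trajectories of length $T$ and noise level $\sigma$, Zhou (2024) bounds the policy error by order $T\sigma\sqrt{k\log d/n}$, provided the relevant features can be recovered from the rewards under a beta-min condition. We remove that requirement. With design and coverage constants held fixed, we also improve the rate to $\sigma\sqrt{kT(T+\log d)/n}$. Our algorithm runs in polynomial time under a sup-norm restricted eigenvalue condition, and we prove a matching minimax lower bound. When $T\ge\log d$, not knowing the relevant features costs only a constant factor in the rate. A second, exponential-time estimator dispenses with beta-min under ordinary sparse eigenvalue conditions, with a worse dependence on the horizon.

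## 1 Introduction

Logged states often contain many variables that play no part in good decisions. Zhou (2024) models this with a small block of relevant features that determines the reward and its own evolution. The other features may depend on everything. The optimal $q$-function is then sparse, although the transition kernel is not. Zhou's method selects features by a thresholded LASSO regression of the rewards and runs fitted Q-iteration (FQI) on those selected.

This requires the relevant features to be visible in the reward. But a feature can matter only through the dynamics, or have a coefficient too small to detect. Running a sparse regression on each Bellman target does not directly solve the problem. Once an irrelevant feature enters a fitted value function, the next target need not be sparse or even linear.

We make three contributions.

1. We give a polynomial-time algorithm that accumulates evidence for each feature along the horizon and, with high probability, never admits an irrelevant one. It needs no signal-strength condition. Its policy bound improves on Zhou's by a factor $\sqrt{\min(T,\log d)}$ (Theorem 1).
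2. We show that this bound is minimax optimal jointly in the sample size, horizon, dimension, noise level, eigenvalue constant and sparsity-dependent coverage coefficient (Theorem 2).
3. Under sparse eigenvalue conditions of order only $2k$, we give an estimator that tolerates false positives by comparing candidate supports with their intersections (Theorem 3).

The upper bounds also drop blockwise independence, time-homogeneity, and linearity of the irrelevant dynamics. They use every trajectory at every stage, without sample splitting.

## 2 Preliminaries

Consider a Markov decision process with state space $\mathcal S$, finite action set $\mathcal A$, horizon $T$, discount $\gamma\in(0,1]$ and a fixed initial distribution. Rewards and transitions may depend on $t$. Policies may be randomized and history-dependent. Write $V^\pi$ for the expected return of $\pi$, and $V^*$, $q_t^*$, $v_t^*$ for the optimal quantities, with $v^*_{T+1}=0$. The data are $n$ independent trajectories $(s_t^i,a_t^i,r_t^i)_{t\le T}$ from an unknown policy $\pi_b$.

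**Linearity.** We are given features $\phi:\mathcal S\times\mathcal A\to[-1,1]^d$. Put $q_\theta=\phi^\top\theta$ and $v_\theta(s)=\max_aq_\theta(s,a)$. The matrix $X_t\in\mathbb R^{n\times d}$ has rows $\phi(s_t^i,a_t^i)^\top$, and $\Sigma_t=\mathbb E[X_t^\top X_t/n]$.

Let $\mathbb R^S$ denote the vectors in $\mathbb R^d$ supported on $S$, and let $e_j$ be the $j$th basis vector. For a sequence $h=(h_u)$ of vectors in $\mathbb R^d$, define
$$N_t(h)=\max_{j\le d}\Big(\sum_{u=t}^Th_{uj}^2\Big)^{1/2},\qquad N_{T+1}(h)=0.$$
A variable $Z$ is $\sigma$-subgaussian if $\mathbb Ee^{\eta Z}\le e^{\eta^2\sigma^2/2}$ for all $\eta$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants.

## 3 Related work

**Structure in offline reinforcement learning.** The closest work is Zhou (2024), whose Theorems 1 and 2 we strengthen. Hao et al. (2021) analyze LASSO FQI when the *entire* transition kernel is sparse, so that false positives cannot destroy the sparsity of a Bellman target. Their policy bound scales as $k/\kappa$ in the sparsity $k$ and restricted eigenvalue $\kappa$. For the same kind of model, with rewards in $[0,1]$ and $\Sigma_t\succeq\kappa I$, Tran et al. (2026) obtain $T^3k\log d/(\kappa\sqrt n)$. They also treat corruption and single-policy coverage, which we do not.

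Ma et al. (2023) select sufficient state variables with knockoffs. Cao and Zhou (2024) estimate sparse differences of $q$-functions, given rates for nuisance estimates. Zhao et al. (2026) study sparse additive evaluation of a fixed policy.

The idea of protecting a relevant subsystem by forbidding false positives comes from Efroni et al. (2022a), on linear-quadratic control. For general covariances, their sample size includes a term polynomial in $d$. Efroni et al. (2022b) analyze candidate variable sets through their endogenous parts in an online setting.

**Variable selection.** Our contrast matrices, and the duality argument for their existence, are from Juditsky and Nemirovski (2011); see also Javanmard and Montanari (2014). The selection step adapts the exact-recovery argument for simultaneous orthogonal matching pursuit (Tropp, 2004; Tropp et al., 2006). Painter-Wakefield and Parr (2012) apply matching pursuit to value estimation. The combination $T+\log d$ is familiar from multi-task regression (Lounici et al., 2011). Our second estimator uses pairwise comparisons in the manner of Goldenshluger and Lepski (2011).

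**Our work.** In multi-task regression all responses are available at the outset. Here each response is built from the preceding fit, and is guaranteed to be well specified only if that fit uses relevant features alone. We show that pooling can be done sequentially while preserving this property.

## 4 Structure

Given $\rho\subseteq[d]$, call a function $v:\mathcal S\to\mathbb R$ *relevant* if it is a bounded measurable function of $(\phi_j(s,a))_{j\in\rho,\,a\in\mathcal A}$.

**Assumption 1 (Relevant block).** There is an unknown $\rho$ with $|\rho|\le k$ such that, for every $t$ and every relevant $v$, some vector $B_tv\in\mathbb R^\rho$ satisfies
$$\mathbb E[r_t+\gamma v(s_{t+1})\mid s_t=s,a_t=a]=\phi(s,a)^\top B_tv\qquad\text{for all }s,a.$$

**Interpreting Assumption 1.** The assumption holds when the mean reward and the transition law of the relevant state are linear in the relevant features. This is the property behind Proposition 2 of Zhou (2024). It also holds in sparse linear MDPs. It does not restrict how the other features evolve.

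The reward need not reveal $\rho$. For example, let $\gamma=1$, $s=(x,y)\in\{\pm1\}^2$, $a\in\{\pm1\}$ and $r_t=x_t$. Let $x_{t+1}=a_ty_t$, with the $y_t$ independent fair signs. Assumption 1 holds with features $(1,x,ay)$. The reward puts no weight on $ay$, so filtering by rewards discards the only feature that distinguishes actions. With a fixed tie-breaking rule, the resulting policy loses $T-1$ however large $n$ is.

### 4.1 Implications for decisions

Define the coverage coefficient
$$\Gamma=\sup_\pi\sum_{j\in\rho}\Big(\frac1T\sum_{t=1}^T\big(\mathbb E_\pi\phi_j(s_t,a_t)\big)^2\Big)^{1/2}.$$
It involves only the relevant features, and $\Gamma\le k$ always. Suppose concentrability holds in the form $(\mathbb E_\pi q_u(s_t,a_t))^2\le C\,u^\top\Sigma_tu\le C\Lambda\|u\|_2^2$ for all $\pi$, $t$ and $u\in\mathbb R^\rho$. Then Cauchy–Schwarz gives $\Gamma\le\sqrt{C\Lambda k}$.

**Proposition 1 (From coefficient error to policy error).** Under Assumption 1, $q_t^*=q_{\theta_t^*}$ for some $\theta_t^*\in\mathbb R^\rho$. Let $\hat\theta_1,\dots,\hat\theta_T\in\mathbb R^\rho$ and $\hat\theta_{T+1}=0$. Put $h_t=B_tv_{\hat\theta_{t+1}}-\hat\theta_t$, and let $\hat\pi$ be greedy for $(q_{\hat\theta_t})$. Then
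$$\|q_{\hat\theta_t}-q_t^*\|_\infty\le k\sqrt T\,N_t(h),\qquad V^*-V^{\hat\pi}\le2\Gamma\sqrt T\,N_1(h).$$
The first inequality involves only stages $t,\dots,T$.

## 5 Method

For each $t$ and $j$, let $w_{tj}\in\mathbb R^n$ solve the convex program
$$\min_w\|w\|_2\quad\text{subject to}\quad\|X_t^\top w-e_j\|_\infty\le\frac1{4k}.\tag{1}$$
Let $W_t\in\mathbb R^{d\times n}$ have rows $w_{tj}^\top$. Applied to a residual vector, $W_t$ estimates the error in each coefficient.

**Algorithm 1 (Score-filtered FQI).** The inputs are $k$ and a threshold $\lambda$. Start with $S=\emptyset$ and $\hat\theta_{T+1}=0$. For $t=T,\dots,1$:

1. Form the targets $y_t^i=r_t^i+\gamma v_{\hat\theta_{t+1}}(s_{t+1}^i)$.
2. Find $\hat\theta_t\in\mathbb R^S$ such that the score $z_t=W_t(y_t-X_t\hat\theta_t)$ vanishes on $S$.
3. Compute $A_j=(\sum_{u=t}^Tz_{uj}^2)^{1/2}$ for every $j$. If $\max_jA_j>\lambda$, add a maximizer to $S$ and return to step 2. Otherwise freeze $(\hat\theta_t,z_t)$ and move to the next stage, keeping $S$.

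Output the greedy policy $\hat\pi$. If (1) is infeasible or $|S|$ exceeds $k$, output any policy.

The algorithm solves $dT$ convex quadratic programs and at most $T+k$ linear systems.

**Why accumulate scores?** A separate test at each stage would discard coefficients of order $\sqrt{\log d/n}$ at all $T$ stages. Step 3 gives each feature one error budget for the whole horizon, so $\log d$ is paid once.

**Allowing false positives.** The second algorithm does not need (1) to be feasible. It takes a clipping level $H$ and a tolerance $\tau$. Let $\bar v_\theta$ be $v_\theta$ clipped to $[-H,H]$. Let $\Pi_t^I$ be the orthogonal projector onto the span of the columns of $X_t$ indexed by $I$. For a sequence of vectors $x_t\in\mathbb R^n$, write $\|x\|_{n,T}^2=\frac1n\sum_t\|x_t\|_2^2$. Operations on such sequences are stagewise.

**Algorithm 2 (Intersection-stable FQI).**

1. For every $I\subseteq[d]$ with $|I|\le k$, run least-squares FQI on $I$. That is, set $\theta_{T+1}^I=0$ and $(y_t^I)_i=r_t^i+\gamma\bar v_{\theta_{t+1}^I}(s_{t+1}^i)$, and choose $\theta_t^I\in\mathbb R^I$ with $X_t\theta_t^I=\Pi_t^Iy_t^I$.
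2. Call a set $S$ with $|S|\le k$ *closed* if
$$\|(\Pi^{S\cup J}-\Pi^S)y^I\|_{n,T}\le\tau\qquad\text{for all }I\subseteq S\text{ and all }|J|\le k.$$
3. Choose a closed set $\hat S$ minimizing
$$\operatorname{inst}(S)=\max_{S'\text{ closed}}\ \max_t\|\theta_t^S-\theta_t^{S\cap S'}\|_2.$$
Output $\hat\theta=\theta^{\hat S}$ and its greedy policy $\hat\pi$. If no set is closed, output any policy.

A closed set may contain irrelevant features, so its own fit has no direct guarantee. We will show that its intersection with $\rho$ always gives an accurate fit. Step 3 uses this fact without knowing $\rho$.

## 6 Analysis

### 6.1 Preliminaries: noise and design conditions

**Assumption 2 (Noise).** Given $(s_t,a_t)$, the variable $r_t+\gamma v_{t+1}^*(s_{t+1})-q_t^*(s_t,a_t)$ is $\sigma$-subgaussian, where $\sigma>0$.

This concerns only the optimal value function. For rewards in $[0,1]$ one can take $\sigma=T$.

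**Assumption 3 (Sup-norm restricted eigenvalue).** For some $\kappa>0$ and all $t$,
$$u^\top\Sigma_tu\ge\kappa\|u\|_\infty^2\qquad\text{whenever }\|u\|_1\le8k\|u\|_\infty.$$

**Proposition 2 (Sufficient conditions).** Assumption 3 holds if $\Sigma_t\succeq\kappa I$ for all $t$. It also holds if $u^\top\Sigma_tu\ge2\kappa\|u\|_2^2$ for all $t$ and all $\lceil64k^2/\kappa\rceil$-sparse $u$.

In particular, no incoherence or irrepresentability is required.

### 6.2 Main results

**Theorem 1 (Estimation and policy error without beta-min).** Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. Put
$$L=T+\log\frac{2d}\delta,\qquad\lambda=c_1\sigma\sqrt{\frac L{\kappa n}},$$
and suppose that
$$n\ge\frac{c_2k^2T}\kappa\Big(kT+\log\frac{2d}\delta\Big).\tag{2}$$
With probability at least $1-\delta$, Algorithm 1 selects only features in $\rho$, and
$$\frac1T\sum_{t=1}^T\|\hat\theta_t-B_tv_{\hat\theta_{t+1}}\|_2^2\le\frac{4c_1^2\sigma^2k}{\kappa n}\Big(1+\frac{\log(2d/\delta)}T\Big),\tag{3}$$
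$$V^*-V^{\hat\pi}\le4c_1\,\Gamma\sigma\sqrt{\frac{T\,(T+\log(2d/\delta))}{\kappa n}}.\tag{4}$$

Multiplying (3) by the largest $k$-sparse eigenvalue of the matrices $X_t^\top X_t/n$ bounds the average prediction error. The factor $\log d$ in Zhou's Theorem 1 thus becomes $1+(\log d)/T$ on average over stages. Under concentrability, $\Gamma=O(\sqrt k)$ and (4) gives the rate in the abstract.

With rewards in $[0,1]$ and $\Sigma_t\succeq\kappa I$, (4) is $O\big(kT^{3/2}\sqrt{(T+\log d)/(\kappa n)}\big)$. Once (2) holds, this improves the uncorrupted uniform-coverage bound of Tran et al. (2026) in $T$, $\kappa$ and $\log d$, over a larger class of models.

**Theorem 2 (Lower bound).** Let $\ell,m,p,T$ be positive integers with $m$ dividing $\ell$. Put $k=\ell+1$ and $d=\ell p+1$. Let $\sigma>0$, $\kappa\in(0,1]$, $\gamma=1$ and $n\ge k\log(2d)/\kappa$. There is a family of instances satisfying Assumptions 1–3, with $\Gamma\le2\sqrt{\ell m}$, for which the following holds. For every learner that outputs a possibly randomized Markov policy $\hat\pi$, some instance in the family has
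$$\mathbb P\left(V^*-V^{\hat\pi}\ge\frac{\sqrt{\ell m}\,\sigma}{600}\sqrt{\frac{T\max(T,\log p)}{\kappa n}}\right)\ge\frac1{12}.$$

As $m$ goes from $1$ to $\ell$, the bound on $\Gamma$ goes from order $\sqrt k$ to order $k$. For these values, and sample sizes satisfying (2), the bound (4) is optimal up to an absolute constant at fixed confidence whenever $d\ge k^2$ or $T\ge\log d$. When $p=1$ the set $\rho$ is known. Hence for $T\ge\log d$, Algorithm 1 attains the minimax rate of a learner who is told $\rho$.

Assumption 3 uses a larger cone than the usual restricted eigenvalue condition of order $k$. The next result removes beta-min using sparse eigenvalues of order $2k$, as in Zhou (2024).

**Assumption 4 (Sparse eigenvalues and coverage).** For all $t$, all policies $\pi$ and all $2k$-sparse $u$,
$$u^\top\Sigma_tu\ge\kappa\|u\|_2^2,\qquad\mathbb E_\pi[q_u(s_t,a_t)^2]\le\Lambda\|u\|_2^2.$$

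Put $K=\Lambda/\kappa$. Let $\mathcal E$ be the event that $\kappa\|u\|_2^2\le\|X_tu\|_2^2/n\le\Lambda\|u\|_2^2$ for all $t$ and all $2k$-sparse $u$.

**Theorem 3 (Ordinary sparse eigenvalues suffice).** Suppose Assumptions 1, 2 and 4 hold, and $H\ge\max(\sigma,\max_t\|q_t^*\|_\infty)$. Let $\delta\in(0,1)$, set
$$\tau=c_3H\sqrt{\frac{kT\log(ek/\kappa)+k\log(2d)+\log(1/\delta)}n},$$
and suppose $\tau\le H$. With probability at least $\mathbb P(\mathcal E)-\delta$, Algorithm 2 satisfies
$$\max_t\frac1n\|X_t(\hat\theta_t-\theta_t^*)\|_2^2\le81K^3T\tau^2,\qquad V^*-V^{\hat\pi}\le18(KT)^{3/2}\tau.$$
On the same event, if $|\theta_{Tj}^*|>2\tau/\sqrt\kappa$ for every $j\in\rho$, then $\hat\theta$ equals the oracle fit $\theta^\rho$.

**Remark (Limitations).** Our upper bounds assume bounded features, and we do not claim that (2) is the weakest possible sample-size condition. Algorithm 2 examines $d^{O(k)}$ sets. For fixed $\kappa$, $\Lambda$ and $H/\sigma$, its policy bound exceeds (4) with $\Gamma\asymp\sqrt k$ by a factor of at most order $T\sqrt{\log(ek)}$. We do not know whether this loss is necessary under Assumption 4.

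## Appendix A: Proofs

### A.1 Proofs of characterization

**Proof of Proposition 1.** For $\theta\in\mathbb R^\rho$, the function $v_\theta$ is relevant. Backward induction therefore gives $q_t^*=q_{\theta_t^*}$ with $\theta_t^*=B_tv_{t+1}^*$.

The Bellman operator is nonexpansive in sup norm and $|\phi_j|\le1$. Hence
$$\|q_{\hat\theta_t}-q_t^*\|_\infty\le\sum_{u\ge t}\|h_u\|_1\le k\sqrt T\,N_t(h).$$

For the policy bound we use the standard telescoping identity (see Xie and Jiang, 2020). For any $\pi$,
$$\sum_t\gamma^{t-1}\mathbb E_\pi q_{h_t}(s_t,a_t)=V^\pi-\mathbb Ev_{\hat\theta_1}(s_1)+\sum_t\gamma^{t-1}\mathbb E_\pi\big[v_{\hat\theta_t}(s_t)-q_{\hat\theta_t}(s_t,a_t)\big].$$
The last sum is nonnegative, and it is zero for $\hat\pi$. Applying Cauchy–Schwarz over $t$ for each $j\in\rho$ bounds the left side in absolute value by $\Gamma\sqrt T\,N_1(h)$. Subtract the identity for $\hat\pi$ from the identity for an optimal policy. ∎

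**Proof of Proposition 2.** The first claim is immediate. The second is Maurey's sampling argument, as used by Oliveira (2016).

Let $\|u\|_1=1\le8k\|u\|_\infty$ and $k'=\lceil64k^2/\kappa\rceil$. Let $U$ be the average of $k'$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$. Then $U$ is $k'$-sparse with mean $u$. The diagonal entries of $\Sigma_t$ are at most one, so
$$u^\top\Sigma_tu+1/k'\ge\mathbb E\,U^\top\Sigma_tU\ge2\kappa\,\mathbb E\|U\|_2^2\ge2\kappa\|u\|_\infty^2.$$
Finally, $1/k'\le\kappa\|u\|_\infty^2$. ∎

### A.2 Intermediate results

**Lemma 1 (Contrasts).** Suppose Assumption 3 holds and $n\ge ck^2\log(2dT/\delta)/\kappa$ for a large enough $c$. With probability at least $1-\delta/2$, every program (1) is feasible and $\|w_{tj}\|_2^2\le2/(\kappa n)$.

*Proof.* Fix $t$ and $j$. Whether or not $u$ lies in the cone of Assumption 3,
$$u_j\le\kappa^{-1/2}\|\Sigma_t^{1/2}u\|_2+\|u\|_1/(8k).$$
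The right side is the support function of the compact convex set
$$\{\Sigma_t\alpha+x:\ \alpha^\top\Sigma_t\alpha\le1/\kappa,\ \|x\|_\infty\le1/(8k)\}.$$
So this set contains $e_j$. For the corresponding $\alpha$, under the stage-$t$ data distribution,
$$\mathbb Eq_\alpha^2\le1/\kappa,\qquad\|\mathbb E[q_\alpha\phi]-e_j\|_\infty\le1/(8k).$$

Put $M=16k/\kappa$ and $\psi=q_\alpha\mathbf 1\{|q_\alpha|\le M\}$. Then $\mathbb E|\psi-q_\alpha|\le1/(\kappa M)=1/(16k)$.

Each $\psi\phi_l$ is bounded by $M$ and has variance at most $1/\kappa$. Also, $\psi^2$ is bounded by $M^2$ and has variance at most $M^2/\kappa$. Write $\mathbb E_n$ for the sample mean. By Bernstein's inequality, each of the $d+1$ events
$$|(\mathbb E_n-\mathbb E)\psi\phi_l|>\frac1{16k}\quad(l\le d),\qquad\mathbb E_n\psi^2>\frac2\kappa$$
has probability at most $2\exp(-c'n\kappa/k^2)$, for an absolute $c'>0$. Outside these events, the vector $w_i=\psi(s_t^i,a_t^i)/n$ is feasible for (1) and has $\|w\|_2^2\le2/(\kappa n)$. A union bound over $t$ and $j$ finishes the proof. ∎

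Let $\mathcal G_t$ be the $\sigma$-field generated by all trajectories up to and including $(s_t^i,a_t^i)$, and let $\mathcal G_{T+1}$ contain all the data. For bounded $v$, define $\varepsilon_t(v)\in\mathbb R^n$ by
$$\varepsilon_t(v)_i=r_t^i+\gamma v(s_{t+1}^i)-\mathbb E[r_t^i+\gamma v(s_{t+1}^i)\mid s_t^i,a_t^i].$$
For fixed $v$, its coordinates are independent and centered given $\mathcal G_t$. The next lemma is uniform in $v$, which allows trajectories to be reused across stages.

**Lemma 2 (Noise pooled over the horizon).** Suppose Assumption 2 holds, and let $D\ge1$, $R>0$, $b\ge3$. For each $t$, let:

- $\Pi_t$ be a $\mathcal G_t$-measurable orthogonal projector on $\mathbb R^n$ of rank at most $D$;
- $\mathcal V_t$ be a deterministic class that contains $v_{t+1}^*$, lies within sup distance $R$ of it, and has sup-norm covering numbers at most $(bR/u)^k$ at every scale $0<u\le R$.

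Then for every $x>0$, with probability at least $1-e^{-x}$,
$$\sum_{t=1}^T\sup_{v\in\mathcal V_t}\|\Pi_t\varepsilon_t(v)\|_2^2\le c_0\big[(\sigma^2+R^2)(DT+x)+R^2kT\log b\big].$$

*Proof.* Condition on $\mathcal G_t$ and fix a unit vector $w$. The variable $w^\top\varepsilon_t(v_{t+1}^*)$ is $\sigma$-subgaussian. By Hoeffding's lemma, $w^\top(\varepsilon_t(v)-\varepsilon_t(v'))$ is $\|v-v'\|_\infty$-subgaussian. The entropy integral of $\mathcal V_t$ is at most $cR\sqrt{k\log b}$. By Lemma 3, with conditional probability at least $1-4e^{-x}$,
$$\sup_{v\in\mathcal V_t}|w^\top\varepsilon_t(v)|\le c\big[(\sigma+R)\sqrt x+R\sqrt{k\log b}\big].$$

The unit sphere in the range of $\Pi_t$ has a $1/2$-net of at most $5^D$ points. For every $y$, the norm $\|\Pi_ty\|_2$ is at most twice the maximum of $|w^\top y|$ over this net. Write $Z_t$ for the $t$th summand in the lemma. A union bound over the net gives, for all $x>0$,
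$$\mathbb P(Z_t>a+a'x\mid\mathcal G_t)\le e^{-x},$$
where $a'=c(\sigma^2+R^2)$ and $a=a'D+cR^2k\log b$, with a larger constant $c$.

Thus $Y_t=(Z_t-a)_+/a'$ satisfies $\mathbb E[e^{Y_t/2}\mid\mathcal G_t]\le2$. Since $Y_t$ is $\mathcal G_{t+1}$-measurable, $\mathbb E\exp(\sum_tY_t/2)\le2^T$. By Markov's inequality, $\sum_tY_t\le2(T+x)$ with probability at least $1-e^{-x}$. Summing $Z_t\le a+a'Y_t$ proves the claim. ∎

### A.3 Proofs of main results

#### Proof of Theorem 1

*Step 1: the good event.* Put $R=2k\sqrt T\lambda$ and
$$\Theta_t=\{\theta\in\mathbb R^\rho:\|q_\theta-q_t^*\|_\infty\le R\},\qquad\Theta_{T+1}=\{0\}.$$
The class $\mathcal V_t=\{v_\theta:\theta\in\Theta_{t+1}\}$ is a 1-Lipschitz image of a ball of radius $R$ in a normed space of dimension at most $k$. It therefore satisfies the conditions of Lemma 2 with $b=3$.

For each $j$, apply Lemma 2 with $D=1$, $x=\log(2d/\delta)$ and $\Pi_t$ the projector onto $w_{tj}$ (zero if (1) is infeasible). Condition (2) implies the sample-size condition of Lemma 1. Hence, with probability at least $1-\delta$, all programs (1) are feasible and
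$$\max_j\sum_t\sup_{\theta\in\Theta_{t+1}}\big(w_{tj}^\top\varepsilon_t(v_\theta)\big)^2\le\frac{2c_0}{\kappa n}\big[\sigma^2L+R^2(L+kT\log3)\big].$$

Take $c_1=4\sqrt{c_0}$. Since $R^2=4c_1^2k^2T\sigma^2L/(\kappa n)$, condition (2) with $c_2$ large gives $R^2(L+kT\log3)\le\sigma^2L$. Consequently,
$$\max_j\sum_t\sup_{\theta\in\Theta_{t+1}}\big(w_{tj}^\top\varepsilon_t(v_\theta)\big)^2\le\lambda^2/4.\tag{5}$$
The rest of the proof is deterministic on this event.

*Step 2: the induction.* Write $h_u=B_uv_{\hat\theta_{u+1}}-\hat\theta_u$. We claim that every stage $t$ terminates with
$$S\subseteq\rho,\qquad N_t(z)\le\lambda,\qquad N_t(h)\le2\lambda,\qquad\hat\theta_t\in\Theta_t.\tag{6}$$
This is trivial for $t=T+1$. Assume it holds at stages $t+1,\dots,T+1$.

Consider any pass through step 2 of the algorithm at stage $t$, with $S\subseteq\rho$. Put $E_u=W_uX_u-I$. By (1), its entries are at most $1/(4k)$ in absolute value. So the $S\times S$ block of $W_tX_t$ is strictly diagonally dominant, and $\hat\theta_t$ is well defined.

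For each $u\ge t$ we have $\hat\theta_{u+1}\in\Theta_{u+1}$. Assumption 1 then gives $h_u\in\mathbb R^\rho$ and
$$z_u=h_u+E_uh_u+\xi_u,\qquad\xi_u=W_u\varepsilon_u(v_{\hat\theta_{u+1}}).\tag{7}$$
By (5), $N_t(\xi)\le\lambda/2$. Also $|(E_uh_u)_j|\le\frac1{4k}\sum_{l\in\rho}|h_{ul}|$, so Minkowski's inequality gives $N_t(Eh)\le N_t(h)/4$. It follows from (7) that
$$N_t(h)\le\tfrac43\big(N_t(z)+\lambda/2\big).\tag{8}$$

Suppose the algorithm adds a feature, so that $N_t(z)=\max_jA_j>\lambda$.

- If $j\notin\rho$, then $h_{uj}=0$ for all $u\ge t$. By (7) and (8),
$$A_j\le\tfrac14N_t(h)+\tfrac12\lambda\le\tfrac13N_t(z)+\tfrac23\lambda<N_t(z).$$
- If $j\in S$, then $z_{tj}=0$, so $A_j\le N_{t+1}(z)\le\lambda<N_t(z)$.

The added feature therefore lies in $\rho\setminus S$. So the inclusion $S\subseteq\rho$ persists and the loop terminates.

At termination $N_t(z)\le\lambda$, and (8) gives $N_t(h)\le2\lambda$. Proposition 1 then gives $\|q_{\hat\theta_t}-q_t^*\|_\infty\le2k\sqrt T\lambda=R$. This proves (6).

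*Step 3: conclusion.* From $N_1(h)\le2\lambda$ and $h_t\in\mathbb R^\rho$ we get $\sum_t\|h_t\|_2^2\le4k\lambda^2$, which is (3). Proposition 1 gives $V^*-V^{\hat\pi}\le4\Gamma\sqrt T\lambda$, which is (4). ∎

#### Proof of Theorem 2

*Step 1: the instances.* Split $[d-1]$ into $\ell$ groups $G_1,\dots,G_\ell$ of size $p$. Arrange these in $m$ blocks of $\ell/m$ groups, and let $b(j)$ be the block containing $j$.

At every stage the state is drawn afresh, uniformly from $\{\pm1\}^{d-1}$. The action set is $\{\pm1\}^m\cup\{0\}$. The features are $\phi_j(s,a)=a_{b(j)}s_j$ for $j<d$, and $\phi_d=1$. The behavior policy plays $0$ with probability $1-\kappa$ and a uniform sign vector otherwise. Thus $\Sigma_t=\operatorname{diag}(\kappa,\dots,\kappa,1)$, and Assumption 3 holds.

An instance is specified by indices $J_i\in G_i$ and signs $\zeta_{ti}$. Its rewards are
$$r_t=\omega\sum_{i=1}^\ell\zeta_{ti}\phi_{J_i}(s_t,a_t)+\mathcal N(0,\sigma^2/2),\qquad\omega^2=10^{-4}\frac{\sigma^2M}{\kappa nT},\qquad M=\max(T,\log p),$$
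with independent noise. Assumption 1 holds with $\rho=\{J_1,\dots,J_\ell,d\}$.

The function $v_{t+1}^*$ depends on at most $\ell$ independent signs, and changing one sign changes it by at most $2\omega$. By the bounded differences inequality, it is $\omega\sqrt\ell$-subgaussian after centering. The condition on $n$ gives $\ell\omega^2\le\sigma^2/2$, so Assumption 2 holds.

For a policy $\pi$ and $j<d$, put $\mu_{tj}=\mathbb E_\pi\phi_j(s_t,a_t)$. The coordinates of $s_t$ are orthonormal, so Bessel's inequality in each block gives $\sum_{j<d}\mu_{tj}^2\le m$. Hence $\Gamma\le1+\sqrt{\ell m}\le2\sqrt{\ell m}$.

Put $Q=T\sqrt{\ell m}$. Then
$$V^\pi=\omega Y,\qquad Y=\sum_{t,i}\zeta_{ti}\mu_{tJ_i},\qquad|Y|\le Q.$$
A sum of $g$ independent fair signs has second moment $g$ and fourth moment at most $3g^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{g/3}$. Choosing the best sign in each block therefore gives $V^*\ge\omega Q/\sqrt3$.

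*Step 2: information.* Draw all $J_i$ and $\zeta_{ti}$ independently and uniformly. Let $\mathcal D$ denote the data together with the learner's randomness. Comparison with the model that has $\omega=0$ bounds the mutual information:
$$\mathcal I:=I(J,\zeta;\mathcal D)\le n\kappa T\ell\omega^2/\sigma^2=10^{-4}\ell M.$$
The transitions are the same in every instance and $\hat\pi$ is Markov. So the array $\mu$ of $\hat\pi$ is a function of $\mathcal D$. We show that the corresponding $Y$ satisfies $\mathbb EY\le Q/5$.

*Case $\log p\le100T$.* If $(J,\zeta)$ were independent of $\mathcal D$, then $Y$ would be $\sqrt{Tm}$-subgaussian, because $\sum_{t,j}\mu_{tj}^2\le Tm$. Lemma 4(a) gives $\eta\mathbb EY\le\mathcal I+\eta^2Tm/2$ for all $\eta>0$. Hence
$$\mathbb EY\le\sqrt{2\mathcal ITm}\le\sqrt{0.02}\,Q\le Q/5.$$

*Case $\log p>100T$.* Put $\beta_j=(\sum_t\mu_{tj}^2)^{1/2}$ and $R_i=(\sum_{j\in G_i}\beta_j^2)^{1/2}$, so that $\sum_iR_i^2\le Tm$. At most 100 indices in $G_i$ have $\beta_j>R_i/10$. Let $F_i$ be the event that $J_i$ is one of them.

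The $J_i$ are independent, so $\sum_iI(J_i;\mathcal D)\le\mathcal I$. Lemma 4(b) and $\log p>100$ give
$$\sum_i\mathbb P(F_i)\le\frac{\mathcal I+\ell\log2}{\log(p/100)}\le\frac\ell{100}.$$
Since $Y\le\sqrt T\sum_i\beta_{J_i}\le\sqrt T\sum_iR_i(\tfrac1{10}+\mathbf 1_{F_i})$, Cauchy–Schwarz yields $\mathbb EY\le Q/10+Q/10$.

*Step 3: conclusion.* The loss $V^*-V^{\hat\pi}$ lies in $[0,2\omega Q]$ and has mean at least $(3^{-1/2}-1/5)\omega Q\ge\omega Q/3$. It is therefore at least $\omega Q/6$ with probability at least $1/12$ under the prior, and hence in some instance. Substituting $\omega$ and $Q$ gives the theorem. ∎

#### Proof of Theorem 3

*Step 1: the good event.* Let $\mathcal V_T=\{0\}$ and, for $t<T$,
$$\mathcal V_t=\{\bar v_\theta:\theta\in\mathbb R^\rho,\ \|\theta\|_2\le4H/\sqrt\kappa\}.$$
Assumption 4 gives $\|\theta_{t+1}^*\|_2\le H/\sqrt\kappa$, so $v_{t+1}^*\in\mathcal V_t$. We have $\|\bar v_\theta-\bar v_{\theta'}\|_\infty\le\sqrt k\|\theta-\theta'\|_2$ and $\kappa\le1$. So Lemma 2 applies with $R=2H$, $b=5\sqrt{k/\kappa}$ and $D=2k$.

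There are at most $(2d)^{2k}$ sets of size at most $2k$. By a union bound, for $c_3$ large, with probability at least $1-\delta$,
$$\frac1n\sum_t\sup_{v\in\mathcal V_t}\|\Pi_t^J\varepsilon_t(v)\|_2^2\le\tau^2\qquad\text{for all }|J|\le2k.\tag{9}$$
We work on the intersection of this event with $\mathcal E$.

Let $I\subseteq\rho$. The vector $y_t^I$ differs from $X_t\theta_t^*+\varepsilon_t(v_{t+1}^*)$ by at most $2H$ in each coordinate. Hence
$$\sqrt\kappa\,\|\theta_t^I\|_2\le\|\Pi_t^Iy_t^I\|_2/\sqrt n\le H+\tau+2H\le4H.$$
So $\bar v_{\theta_{t+1}^I}\in\mathcal V_t$ for every $t$. These functions are relevant, so Assumption 1 and (9) give
$$y_t^I=X_t\beta_t^I+\varepsilon_t^I,\qquad\beta_t^I\in\mathbb R^\rho,\qquad\|\Pi^J\varepsilon^I\|_{n,T}\le\tau\quad(|J|\le2k),\tag{10}$$
where $\beta_t^I=B_t\bar v_{\theta_{t+1}^I}$ and $\varepsilon_t^I=\varepsilon_t(\bar v_{\theta_{t+1}^I})$.

*Step 2: $\rho$ is closed.* Let $I\subseteq\rho$ and $|J|\le k$. The projector $\Pi^{\rho\cup J}-\Pi^\rho$ annihilates $X\beta^I$, and its range lies in that of $\Pi^{\rho\cup J}$. The claim follows from (10).

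*Step 3: intersections with $\rho$ have small Bellman error.* Let $S$ be closed. Put $I=S\cap\rho$ and $\beta=\beta^I$. By (10),
$$(\Pi^{S\cup\rho}-\Pi^S)y^I=(X\beta-\Pi^SX\beta)+(\Pi^{S\cup\rho}-\Pi^S)\varepsilon^I.$$
Closedness of $S$, with $J=\rho$, now gives $\|X\beta-\Pi^SX\beta\|_{n,T}\le2\tau$.

At stage $t$ this vector equals $X_t(\beta_t-u_t)$ for some $u_t\in\mathbb R^S$. The vector $\beta_t-u_t$ is $2k$-sparse and agrees with $\beta_t$ on $\rho\setminus S$. On $\mathcal E$, therefore,
$$\sum_t\|(\beta_t)_{\rho\setminus S}\|_2^2\le4\tau^2/\kappa.\tag{11}$$
Since $\Pi^IX\beta$ is at least as close to $X\beta$ as $X\beta_I$ is,
$$\|X(\theta^I-\beta)\|_{n,T}\le\|X\beta_{\rho\setminus S}\|_{n,T}+\|\Pi^I\varepsilon^I\|_{n,T}\le2\sqrt K\tau+\tau\le3\sqrt K\tau.$$
Using $\mathcal E$ again and Cauchy–Schwarz,
$$\sum_t\|\theta_t^I-\beta_t\|_2\le3\sqrt{KT/\kappa}\,\tau.\tag{12}$$

*Step 4: intersections with $\rho$ are accurate.* Keep $I=S\cap\rho$. Put $f_u=q_{\theta_u^I}-q_u^*$ and $g_u=q_{\theta_u^I-\beta_u}$, with $f_{T+1}=0$. Clipping cannot increase the distance to $v_{u+1}^*$, so
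$$|f_u(s,a)|\le|g_u(s,a)|+\mathbb E\big[\max_{a'}|f_{u+1}(s_{u+1},a')|\ \big|\ s_u=s,a_u=a\big].$$

Fix $t$. Let $\pi'$ follow $\pi_b$ through stage $t$ and maximize $|f_u(s_u,\cdot)|$ at each later stage $u$. By the inequalities of Minkowski and Jensen,
$$\|f_u\|_{L_2(\pi')}\le\|g_u\|_{L_2(\pi')}+\|f_{u+1}\|_{L_2(\pi')}\qquad(u\ge t),$$
where each norm is taken under the law of $\pi'$ at the corresponding stage. Summing over $u$ and using Assumption 4 gives $\sqrt\kappa\|\theta_t^I-\theta_t^*\|_2\le\sqrt\Lambda\sum_u\|\theta_u^I-\beta_u\|_2$. By (12),
$$\max_t\|\theta_t^{S\cap\rho}-\theta_t^*\|_2\le\Delta:=3K\sqrt{T/\kappa}\,\tau\qquad\text{for every closed }S.\tag{13}$$

*Step 5: selection.* Apply (13) to $\rho$ and to each closed $S'$. The triangle inequality gives $\operatorname{inst}(\rho)\le2\Delta$, and so $\operatorname{inst}(\hat S)\le2\Delta$. Taking $S'=\rho$ in the definition of $\operatorname{inst}(\hat S)$ and using (13) once more,
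$$\|\hat\theta_t-\theta_t^*\|_2\le\|\theta_t^{\hat S}-\theta_t^{\hat S\cap\rho}\|_2+\|\theta_t^{\hat S\cap\rho}-\theta_t^*\|_2\le3\Delta.$$
This difference is $2k$-sparse, so the prediction error is at most $9\Lambda\Delta^2=81K^3T\tau^2$.

Because $\hat\pi$ is greedy,
$$V^*-V^{\hat\pi}=\sum_t\gamma^{t-1}\mathbb E_{\hat\pi}[v_t^*(s_t)-q_t^*(s_t,a_t)]\le2\sum_t\mathbb E_{\hat\pi}\max_a|q_{\hat\theta_t-\theta_t^*}(s_t,a)|.$$
Apply Assumption 4 to the policy that follows $\hat\pi$ before stage $t$ and then takes the maximizing action. Each expectation is at most $3\sqrt\Lambda\Delta$. The total is at most $6T\sqrt\Lambda\Delta=18(KT)^{3/2}\tau$.

*Step 6: the oracle property.* We have $\beta_T^I=\theta_T^*$ for every $I\subseteq\rho$. Under the stated signal condition, (11) forces every closed set to contain $\rho$. Then $\operatorname{inst}(\rho)=0$, so $\operatorname{inst}(\hat S)=0$, and $\hat\theta=\theta^{\hat S\cap\rho}=\theta^\rho$. ∎

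### A.4 Technical results

Besides the inequalities of Hoeffding and Bernstein and the bounded differences inequality, the proofs rely on two standard results.

**Lemma 3 (Dudley's tail bound; Vershynin, 2018, Theorem 8.1.6).** Let $(Z_v)$ be a separable process on a metric space $(\mathcal V,\mathsf d)$ with covering numbers $\mathcal N(u)$. Suppose each $Z_v-Z_{v'}$ is $\mathsf d(v,v')$-subgaussian. For every $x>0$, with probability at least $1-2e^{-x}$,
$$\sup_{v,v'}|Z_v-Z_{v'}|\le c\Big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+\sqrt x\operatorname{diam}\mathcal V\Big).$$

**Lemma 4 (Donsker–Varadhan and Fano inequalities).** Let $P$ be the joint law of two random elements, $P'$ the product of their marginals, and $\mathcal I=\mathrm{KL}(P\|P')$ their mutual information.

(a) For every bounded $f$, $\mathbb E_Pf\le\mathcal I+\log\mathbb E_{P'}e^f$.

(b) If an event $F$ has $P'(F)\le\alpha$ with $0<\alpha<1$, then $P(F)\log(1/\alpha)\le\mathcal I+\log2$.
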